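\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\def\X{\mathbb{X}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{conA}{Condition $\mathrm{A}_\sigma$}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{Boundedness of Turnpike Functions for Discounted Finite Markov Decision Processes: Exact Criteria, Growth Rates, and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The turnpike function of a finite Markov Decision Process (MDP) assigns to a discount factor the iteration from which value iteration selects only optimal policies. This paper studies when this function is bounded and how fast it can grow. We prove that a known necessary condition for boundedness near an irregular discount factor is also sufficient at transversal points. For almost all rewards, every point is transversal. Nevertheless, boundedness is undecidable, even for fixed transition probabilities, zero terminal rewards, two deterministic policies, and one irregular point. For general MDPs it is $\Sigma^0_2$-complete. For rational data, we show that the function is bounded near an interior point iff its logarithmic growth exponent there is zero, and that the possible exponents are exactly the nonnegative upper limits of computable sequences. For deterministic MDPs we obtain a formula for the turnpike function whose error depends only on the number of states. In this case the exponents are integers, and boundedness near a given point is coNP-complete.

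\medskip
\noindent\textbf{Keywords:} Markov Decision Process, Value Iteration, Turnpike Function, Planning Horizon, Undecidability
\end{abstract}

\section{Introduction}
This paper concerns the number of iterations that the value iteration algorithm (VIA) needs to solve a discounted Markov Decision Process (MDP) with finitely many states and actions. Shapiro~\cite{Sh} proved that, for each discount factor $\alpha\in[0,1)$, all decision rules selected by VIA from some iteration $N(\alpha)$ on are optimal for the infinite-horizon problem. The smallest such integers define the turnpike function $N(\cdot)$. For policy iteration, the number of iterations is bounded on every interval $[0,b]$ with $b<1$; see Ye~\cite{Ye}. For VIA, the bounds depend on the numerical data~\cite{Ts}, this dependence cannot be removed~\cite{FHu}, and $N$ can be unbounded near a point of $(0,1)$~\cite{LP}. Near such a point, no single planning horizon is long enough. The question is to tell for which MDPs this happens, and how fast $N$ grows when it does.

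Lewis and Paul~\cite{LP} proved that $N$ is bounded on closed intervals that contain no irregular points, that is, no points at which the set of optimal policies changes. They also found necessary conditions for boundedness near an irregular point $\alpha$. Feinberg and He~\cite{FH} allowed terminal rewards and stated the necessary conditions in a one-sided form, as Conditions $\mathrm{A}_-$ and $\mathrm{A}_+$. These conditions require that, at each sufficiently late iteration, VIA with the discount factor $\alpha$ can select a decision rule that is optimal immediately to the left, respectively to the right, of $\alpha$. An example in~\cite{FH} shows that they are not sufficient. Boundedness is proved there under a stronger Condition $\mathrm{A}$ together with Conditions $\mathrm{B}_\pm$, which involve infinitely many Markov policies. We are not aware of an earlier necessary and sufficient condition, or of earlier results on deciding boundedness.

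In this paper, we give exact criteria for almost all MDPs and for all deterministic MDPs, and we show that no algorithm decides boundedness in general. Section~\ref{secpre} contains definitions and known facts. Section~\ref{seccrit} deals with transversal points, at which an action that stops being optimal does so at a nonzero rate. Theorem~\ref{thmcrit} states that at such points Conditions $\mathrm{A}_\pm$ are necessary and sufficient. It also estimates $N$ near $\alpha$, from above and from below, in terms of a single run of VIA at $\alpha$. By Proposition~\ref{progen}, all points are transversal for almost all rewards.

Section~\ref{secgrowth} studies the turnpike exponent, which is the one-sided upper limit of $N(\beta)\ln\alpha/\ln|\beta-\alpha|$ as $\beta\to\alpha$. Theorem~\ref{thmgap} shows that for rational data it vanishes only if $N$ is bounded on that side. Section~\ref{secund} contains the two main results. Theorem~\ref{thmund} states that boundedness is undecidable for MDPs in which one state has two actions and every other state has one. This holds with fixed transition probabilities, zero terminal rewards, and a single irregular point, which is transversal. Theorem~\ref{thmexp} identifies all turnpike exponents of MDPs with rational data. It also shows that boundedness is $\Sigma^0_2$-complete, so that neither the bounded nor the unbounded instances can be enumerated by an algorithm.

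Section~\ref{secdet} shows that these phenomena require random transitions. By Theorem~\ref{thmdet}, for a deterministic MDP there is a piecewise rational function $\theta$ such that $N(\beta)-\ln\theta(\beta)/\ln\beta$ is bounded on $(0,1)$ by a function of the number of states. Corollary~\ref{cordet} derives a criterion for boundedness and the asymptotics of $N$, including those at $1$. Theorem~\ref{thmconp} gives the complexity of the criterion. Section~\ref{secex} contains examples, and Section~\ref{seccon} concludes the paper.

Several of our tools come from earlier work. Simulations of machines by piecewise linear maps are classical~\cite{KCG,SS}. Signed linear recurrences were embedded in Markov chains in~\cite{AAOW}. Balaji et al.~\cite{Ba} simulated counter programs by VIA and proved that the finite-horizon problem with the horizon written in binary is EXPTIME-complete. Varonka and Watanabe~\cite{VW} found decidable cases of the question whether VIA reaches a given vector. These results concern the orbits of one operator. Boundedness of $N$ concerns a continuum of operators, and Theorem~\ref{thmcrit} provides the link between the two settings.

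\section{Preliminary}\label{secpre}
We follow the notation of~\cite{FH}. Let $\N=\{0,1,\ldots\}$ and $t^\pm=\max\{\pm t,0\}$, and let $\norm{\cdot}$ be the maximum norm. An MDP has a state space $\X$ with $m$ elements, finite action sets $A(x)$, one-step rewards $r(x,a)$, terminal rewards $s(x)$, and transition probabilities $p(y|x,a)$. It has \textbf{rational data} if all these numbers are rational. It is \textbf{deterministic} if all transition probabilities are $0$ or $1$. We write $p_{x,a}u=\sum_y p(y|x,a)u(y)$. A \textbf{decision rule} $\phi$ selects an action at each state and is identified with the deterministic policy that always uses it. Its infinite-horizon reward for a discount factor $\beta\in[0,1)$ is $v^\phi_\beta=[I-\beta P(\phi)]^{-1}r(\phi)$, where $P(\phi)$ and $r(\phi)$ are its transition matrix and reward vector.

VIA starts with $V_{0,\beta}=s$ and computes
\[
Q_{n,\beta}(x,a)=r(x,a)+\beta p_{x,a}V_{n-1,\beta},\qquad V_{n,\beta}(x)=\max_{a\in A(x)}Q_{n,\beta}(x,a),\qquad n\ge1.
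\]
The vectors $V_{n,\beta}$ converge to the value function $V_\beta$. Define the \textbf{gaps} and the errors
\[
g_\beta(x,a)=V_\beta(x)-r(x,a)-\beta p_{x,a}V_\beta\ge0,\qquad u_{n,\beta}=V_{n,\beta}-V_\beta.
\]
Then
\begin{equation}\label{eqid}
Q_{n+1,\beta}(x,a)-V_\beta(x)=\beta p_{x,a}u_{n,\beta}-g_\beta(x,a).
\end{equation}
An action $a\in A(x)$ is \textbf{optimal} if $g_\beta(x,a)=0$, and it is \textbf{$n$-optimal} if $Q_{n,\beta}(x,a)=V_{n,\beta}(x)$. Let $D(\beta)$ and $D_n(\beta)$ be the sets of decision rules that use only optimal and only $n$-optimal actions, respectively.

\begin{defi}
A horizon $n\ge1$ is \textbf{bad} for $\beta$ if $D_n(\beta)\not\subset D(\beta)$, that is, if some $n$-optimal action is not optimal. The \textbf{turnpike integer} $N(\beta)$ is one plus the largest bad horizon, and $N(\beta)=1$ if no horizon is bad.
\end{defi}

The letter $\sigma\in\{-,+\}$ denotes a side of a point $\alpha\in(0,1)$. A property holds \textbf{near $\alpha\sigma$} if it holds for $\beta=\alpha+\sigma\epsilon$ for all sufficiently small $\epsilon>0$. We use the following known facts.

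\begin{pro}[{\cite[Sections 3 and 4]{FH}}]\label{proknown}
\leavevmode
\begin{enumerate}[(a)]
\item Each of the functions $D,D_1,D_2,\ldots$ is constant on the intervals between finitely many points, which depend on the function. Their values near $\alpha\sigma$, denoted by $D(\alpha\sigma)$ and $D_n(\alpha\sigma)$, satisfy $D(\alpha\sigma)\subset D(\alpha)$ and $D_n(\alpha\sigma)\subset D_n(\alpha)$.
\item For each $b<1$ there is $L>0$ such that, for all $n$, the functions $V_\beta$, $V_{n,\beta}$, and $Q_{n,\beta}$ are $L$-Lipschitz in $\beta\in[0,b]$, and $\norm{u_{n,\beta}}\le L\beta^n$ on $[0,b]$.
\end{enumerate}
\end{pro}

The statement for $Q_{n,\beta}$ follows from the statement for $V_{n-1,\beta}$ and from the uniform boundedness of these vectors. A point $\alpha\in(0,1)$ is \textbf{regular} if $D(\alpha-)=D(\alpha)=D(\alpha+)$, and $0$ is regular if $D(0)=D(0+)$. All other points are \textbf{irregular}.

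The next lemma shows that $N$ grows at most logarithmically at interior points.

\begin{lem}\label{lemlog}
Let $\alpha\in(0,1)$ and $\sigma\in\{-,+\}$. There are $k\in\N$, $C>0$, and a positive rational $\delta<\min\{\alpha,1-\alpha\}$ with the following properties, where $b=\alpha+\delta$. If $0<\epsilon<\delta$, then $D(\alpha+\sigma\epsilon)=D(\alpha\sigma)$, and every horizon $n$ that is bad for $\alpha+\sigma\epsilon$ satisfies $\epsilon^k\le Cb^n$. If $\alpha$ is regular, one can take $k=0$.
\end{lem}
\begin{proof}
By \eqref{eqid}, an $n$-optimal action satisfies
\begin{equation}\label{eqgap}
g_\beta(x,a)=\beta p_{x,a}u_{n-1,\beta}-u_{n,\beta}(x)\le 2L\beta^n.
\end{equation}
At $\alpha$ and near $\alpha\sigma$ we have $V_\beta=v_\beta^\phi$ for $\phi\in D(\alpha\sigma)$, so the gaps are rational functions of $\beta$ there. A gap that is not identically zero is therefore at least a positive multiple of $\epsilon^k$ for some $k$. If $\alpha$ is regular, such a gap is positive at $\alpha$.
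\end{proof}

\section{A Necessary and Sufficient Condition for Boundedness}\label{seccrit}
In this section we fix $\alpha\in(0,1)$ and a side $\sigma$. Let $A^*(x)$ be the set of actions that are optimal at $x$ for the discount factor $\alpha$, and let $A^\sigma(x)\subset A^*(x)$ be the set of those that are optimal near $\alpha\sigma$. The following condition is taken from~\cite[Section 5]{FH}.

\begin{conA}
$D_n(\alpha)\cap D(\alpha\sigma)\ne\emptyset$ for all sufficiently large $n$.
\end{conA}

\begin{defi}
The point $\alpha$ is \textbf{transversal on the side $\sigma$} if, for all $x\in\X$ and $a\in A^*(x)\setminus A^\sigma(x)$, the one-sided derivative of $g_\beta(x,a)$ at $\beta=\alpha$ on that side is nonzero. It is \textbf{transversal} if this holds on both sides.
\end{defi}

We measure the failure of Condition $\mathrm{A}_\sigma$ by
\[
d_n=\max_{x\in\X}\Big[V_{n,\alpha}(x)-\max_{a\in A^\sigma(x)}Q_{n,\alpha}(x,a)\Big],\qquad H(t)=\max\{n\ge1:d_n>t\},\quad t>0,
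\]
where $\max\emptyset=0$. By \eqref{eqid}, $0\le d_n\le2L\alpha^n$, so $H(t)$ is finite. Condition $\mathrm{A}_\sigma$ holds iff $d_n=0$ for all large $n$. The following theorem shows that the sequence $\{d_n\}$ controls $N$ near $\alpha\sigma$.

\begin{thm}\label{thmcrit}
Let $\alpha$ be transversal on the side $\sigma$. There are positive constants $c$, $C$, and $K$ such that, near $\alpha\sigma$,
\begin{equation}\label{eqsand}
H(C|\beta-\alpha|)<N(\beta)\le H(c|\beta-\alpha|)+K.
\end{equation}
In particular, $N$ is bounded near $\alpha\sigma$ iff Condition $\mathrm{A}_\sigma$ holds. If it fails, then $N(\beta)\to\infty$ as $\beta\to\alpha\sigma$.
\end{thm}
\begin{proof}
Let $\delta$ and $b$ be as in Lemma~\ref{lemlog}, and let $\beta=\alpha+\sigma\epsilon$ with $0<\epsilon<\delta$.

\smallskip\noindent\textbf{Step 1.} Suppose that $d_n>2L\epsilon$. By Proposition~\ref{proknown}(b), there is a state $x$ with $V_{n,\beta}(x)>Q_{n,\beta}(x,a)$ for all $a\in A^\sigma(x)$. Hence $n$ is bad for $\beta$. This proves the first inequality in \eqref{eqsand} with $C=2L$.

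\smallskip\noindent\textbf{Step 2.} Decrease $\delta$ so that, for some $\gamma>0$,
\begin{equation}\label{eqtr}
g_\beta(x,a)\ge\gamma\epsilon,\qquad a\in A^*(x)\setminus A^\sigma(x),
\end{equation}
and so that the gaps of the actions outside $A^*(x)$ are bounded away from zero on $[\alpha-\delta,\alpha+\delta]$. Let $c=(1-b)\gamma/16$. By \eqref{eqgap}, there is $n_0$, independent of $\epsilon$, such that for $n>n_0$ all actions that are $n$-optimal for $\alpha$ or for $\beta$ belong to the sets $A^*(x)$. We take $n_0$ so large that also $Lb^{n_0}\le c$.

Let $\eta_n=\norm{\beta u_{n,\beta}-\alpha u_{n,\alpha}}$. By Proposition~\ref{proknown}(b),
\begin{equation}\label{eqeta}
\eta_n\le b\norm{u_{n,\beta}-u_{n,\alpha}}+\epsilon Lb^n\le3L\epsilon,\qquad n\in\N.
\end{equation}

\smallskip\noindent\textbf{Step 3.} Fix $n\ge n_0$ and $x\in\X$, and put
\[
E(a)=Q_{n+1,\beta}(x,a)-V_\beta(x)-u_{n+1,\alpha}(x).
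\]
For $a\in A^*(x)$, equation \eqref{eqid}, applied to $\beta$ and to $\alpha$, gives
\[
E(a)=p_{x,a}(\beta u_{n,\beta}-\alpha u_{n,\alpha})-g_\beta(x,a)-[V_{n+1,\alpha}(x)-Q_{n+1,\alpha}(x,a)].
\]
Therefore,
\begin{equation}\label{eqE}
E(a)\le\eta_n-g_\beta(x,a)\quad\text{for }a\in A^*(x),\qquad \max_{a\in A^\sigma(x)}E(a)\ge-\eta_n-d_{n+1}.
\end{equation}
By the choice of $n_0$, the maximum of $E$ over $A^*(x)$ is $u_{n+1,\beta}(x)-u_{n+1,\alpha}(x)$. Thus $\norm{u_{n+1,\beta}-u_{n+1,\alpha}}\le\eta_n+d_{n+1}$, and the first inequality in \eqref{eqeta} yields
\begin{equation}\label{eqrec}
\eta_{n+1}\le b\eta_n+d_{n+1}+c\epsilon,\qquad n\ge n_0.
\end{equation}

\smallskip\noindent\textbf{Step 4.} Let $n_1=\max\{n_0,H(c\epsilon)\}$. Then $d_{n+1}\le c\epsilon$ for $n\ge n_1$. By \eqref{eqeta} and \eqref{eqrec},
\[
\eta_{n_1+j}\le3Lb^j\epsilon+\frac{2c\epsilon}{1-b}=3Lb^j\epsilon+\frac{\gamma\epsilon}8,\qquad j\in\N.
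\]
Choose $j_0$ with $3Lb^{j_0}\le\gamma/8$. For $n\ge n_1+j_0$ we obtain $2\eta_n+d_{n+1}<\gamma\epsilon$. By \eqref{eqtr} and \eqref{eqE}, no action from $A^*(x)\setminus A^\sigma(x)$ is then $(n+1)$-optimal for $\beta$. Hence $n+1$ is not bad, and \eqref{eqsand} holds with $K=n_0+j_0+1$.

Finally, $H$ is bounded if $d_n=0$ for all large $n$. Otherwise $H(t)\to\infty$ as $t\downarrow0$.
\end{proof}

The following proposition shows that Theorem~\ref{thmcrit} covers almost all MDPs.

\begin{pro}\label{progen}
Fix the states, actions, and transition probabilities. For Lebesgue-almost all one-step rewards, every $\alpha\in(0,1)$ is transversal.
\end{pro}
\begin{proof}
For a decision rule $\phi$, a state $x$, and an action $a\ne\phi(x)$, let $F(\beta)=v^\phi_\beta(x)-\beta p_{x,a}v^\phi_\beta$. If some $\alpha$ is not transversal, then $F(\alpha)=r(x,a)$ and $F'(\alpha)=0$ for one of the finitely many triples $(\phi,x,a)$. The function $F$ is rational, so it has finitely many critical values, and it does not depend on $r(x,a)$. Hence the semialgebraic set of rewards for which $r(x,a)$ is a critical value of $F$ meets each line parallel to the $r(x,a)$-axis in a finite set. By Fubini's theorem, it has measure zero.
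\end{proof}

\begin{rem}
Theorem~\ref{thmcrit} contains the sufficient condition of~\cite[Section 5]{FH}. Condition $\mathrm{A}$ there states that $D_n(\alpha)=D(\alpha)$ for all large $n$, which implies $\mathrm{A}_\sigma$. Condition $\mathrm{B}_\sigma$ concerns the loss from using $\psi\in D(\alpha)\setminus D(\alpha\sigma)$ instead of $\phi\in D(\alpha\sigma)$ at the first step, when a Markov policy $\pi$ composed of rules from $D(\alpha)$ is used afterwards. It requires that, at some state, the derivative of this loss at $\alpha$ has the sign $\sigma$ and is bounded away from zero uniformly in $\pi$. Take $\pi=\phi$, and let $\psi$ differ from $\phi$ only by an action $a$ at a state $x$. Near $\alpha\sigma$, the loss is $g_\beta(x,a)$ at $x$ and zero elsewhere. Thus $\mathrm{B}_\sigma$ implies transversality on the side $\sigma$.
\end{rem}

\section{Growth of the Turnpike Function}\label{secgrowth}
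This section does not assume transversality. Theorem~\ref{thmgap} shows that, for rational data, an unbounded turnpike function attains the logarithmic order of Lemma~\ref{lemlog}. It also restricts the possible coefficients of the logarithm.

\begin{defi}
The \textbf{turnpike exponent} at $\alpha\in(0,1)$ on the side $\sigma$ is
\[
\kappa(\alpha\sigma)=\limsup_{\epsilon\downarrow0}N(\alpha+\sigma\epsilon)\frac{\ln\alpha}{\ln\epsilon}.
\]
A real number is \textbf{limsup-computable} if it is the upper limit of a computable sequence of rational numbers.
\end{defi}

By Lemma~\ref{lemlog}, $0\le\kappa(\alpha\sigma)<\infty$. The limsup-computable numbers form the class $\Pi_2$ of~\cite{ZW}. This class contains all computable numbers and many noncomputable ones.

With $\delta$ from Lemma~\ref{lemlog}, let $\epsilon_n$ be the supremum of those $\epsilon\in(0,\delta)$ for which $n$ is bad for $\alpha+\sigma\epsilon$. We set $\epsilon_n=0$ if there are none.

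\begin{lem}\label{lemkappa}
We have $\epsilon_n\to0$ and $\kappa(\alpha\sigma)=\limsup_{n\to\infty}n\ln\alpha/\ln\epsilon_n$, where a term with $\epsilon_n=0$ equals zero.
\end{lem}
\begin{proof}
Lemma~\ref{lemlog} implies $\epsilon_n\to0$. If $\epsilon_n>0$, then $N(\alpha+\sigma\epsilon)>n$ for some $\epsilon\in(\epsilon_n/2,\epsilon_n]$. This proves that $\kappa(\alpha\sigma)$ is at least the stated upper limit. Conversely, if $N(\alpha+\sigma\epsilon)=n+1\ge2$, then $\epsilon\le\epsilon_n$, and
\[
N(\alpha+\sigma\epsilon)\frac{\ln\alpha}{\ln\epsilon}\le(n+1)\frac{\ln\alpha}{\ln\epsilon_n}.
\]
This gives the opposite inequality along sequences $\epsilon\to0$ on which $N$ tends to infinity. Along sequences on which $N$ is bounded, the left-hand side tends to zero.
\end{proof}

\begin{thm}\label{thmgap}
Consider an MDP with rational data, $\alpha\in(0,1)$, and a side $\sigma$. Then
\begin{enumerate}[(a)]
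\item $N$ is bounded near $\alpha\sigma$ iff $\kappa(\alpha\sigma)=0$;
\item $\kappa(\alpha\sigma)$ is limsup-computable.
\end{enumerate}
\end{thm}
\begin{proof}
If $\alpha$ is regular, then $N$ is bounded near $\alpha\sigma$ by Lemma~\ref{lemlog}, and both statements hold. Let $\alpha$ be irregular. Then some gap vanishes at $\alpha$ and coincides on one side of $\alpha$ with a nonzero rational function with rational coefficients. Hence $\alpha$ is algebraic.

(a). Boundedness clearly implies $\kappa(\alpha\sigma)=0$. Let us prove the converse. Below, $C_1,C_2,C_3>1$ do not depend on $n\ge1$. Let $J$ be a common denominator of the data, and let $R$ bound the absolute values of all rewards. Each $Q_{n,\beta}(x,a)$ is the maximum of the $n$-horizon rewards of finitely many Markov policies. These rewards are polynomials in $\beta$ of degree at most $n$. Their coefficients are multiples of $J^{-n-1}$ and are at most $R$ in absolute value.

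Let $F$ be a nonzero difference of two such polynomials, multiplied by $J^{n+1}$, and write $F(\alpha+t)=\sum_{j=0}^nF_jt^j$. Let $e$ be a positive integer such that $e\alpha$ is an algebraic integer. By the binomial formula, each $e^nF_j$ is an algebraic integer of $\mathbb{Q}(\alpha)$ whose conjugates are at most $C_1^n$ in absolute value. The norm of a nonzero algebraic integer is at least $1$ in absolute value. Therefore, every nonzero $F_j$ satisfies $C_2^{-n}\le|F_j|\le C_2^n$. Let $C_3=4C_2^2$. For $0<|t|\le C_3^{-n}$, the first nonzero term of $F(\alpha+t)$ exceeds the sum of the others in absolute value, so $F(\alpha+t)\ne0$.

It follows that $D_n(\alpha+\sigma\epsilon)$ is constant for $0<\epsilon\le C_3^{-n}$. Hence, for all large $n$, either $\epsilon_n=0$ or $\epsilon_n\ge C_3^{-n}$. If $N$ is unbounded near $\alpha\sigma$, the second case occurs infinitely often. Lemma~\ref{lemkappa} then gives $\kappa(\alpha\sigma)\ge\ln(1/\alpha)/\ln C_3>0$.

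(b). Since $\alpha$ is algebraic, $\epsilon_n$ is defined by a first-order formula over the ordered field $\R$, and this formula can be computed from $n$. By Tarski's decision procedure~\cite{Ta}, one can test whether $\epsilon_n=0$ and compute $\epsilon_n$ to any accuracy. Thus one can compute a rational number within $1/n$ of $n\ln\alpha/\ln\epsilon_n$, and (b) follows from Lemma~\ref{lemkappa}.
\end{proof}

\section{Undecidability and the Set of Turnpike Exponents}\label{secund}
For rational data and a rational $\beta$, the integer $N(\beta)$ is computable, because \eqref{eqgap} gives an explicit bound on the bad horizons. This section shows that boundedness of the function $N$ is nevertheless undecidable, and that Theorem~\ref{thmgap}(b) is the only restriction on the exponents.

\begin{thm}\label{thmund}
There are a finite state space, action sets that admit exactly two decision rules, and rational transition probabilities with the following property. Given a rational $\alpha\in(0,1)$ and a Turing machine, one can compute rational one-step rewards such that, with zero terminal rewards,
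\begin{enumerate}[(a)]
\item $\alpha$ is the only irregular point, and it is transversal;
\item if the machine halts on the empty input, then $N$ is bounded on $[0,1)$;
\item if it does not halt, then $N(\beta)\to\infty$ as $\beta\downarrow\alpha$.
\end{enumerate}
In particular, boundedness of $N$ on $[0,1)$ and boundedness of $N$ near $\alpha$ are undecidable. Moreover, no total computable function of the rewards bounds $\sup_\beta N(\beta)$ whenever this supremum is finite.
\end{thm}

Recall that a set is in $\Sigma^0_2$ if it can be defined by a formula $\exists K\,\forall n\,\Phi$ with a decidable $\Phi$. It is $\Sigma^0_2$-complete if, in addition, every set in $\Sigma^0_2$ reduces to it by a computable map.

\begin{thm}\label{thmexp}
Let $\alpha\in(0,1)$ be rational.
\begin{enumerate}[(a)]
\item A real number equals $\kappa(\alpha+)$ for some MDP with rational data iff it is nonnegative and limsup-computable.
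\item The set of MDPs with rational data for which $N$ is bounded on $[0,1)$ is $\Sigma^0_2$-complete. The same is true for boundedness in a neighborhood of $\alpha$.
\end{enumerate}
\end{thm}

The proofs use counter machines. Such a machine has finitely many control states, including a halting state and an output state, and counters $c_1,\ldots,c_l\in\N$. It has a rule for each non-halting control state $\vartheta$ and each set $S\subset\{1,\ldots,l\}$. This rule applies when the control state is $\vartheta$ and $S=\{i:c_i=0\}$. It specifies the next control state and the increments $\Delta_i(\vartheta,S)\in\{-1,0,1\}$ of the counters, with $\Delta_i(\vartheta,S)\ge0$ for $i\in S$. The input is the initial value of $c_1$, and the other counters start at zero. If the machine is in the output state at step $t$, it \textbf{outputs} the current value of $c_l$ at step $t$. Counter machines compute all partial computable functions~\cite{Mi}.

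The first lemma is a variant of the simulations in~\cite{KCG,SS}. Positive parts of vectors are taken coordinatewise.

\begin{lem}\label{lemnet}
For each counter machine there is a rational $d\times d$ matrix $W=(w_{ij})$ with zero diagonal, and for each input one can compute a nonzero rational vector $z(0)$, such that the sequence $z(n+1)=(Wz(n))^+$ has the following properties:
\begin{enumerate}[(a)]
\item $z(n)\in[0,1]^d$, and either $z(n)=0$ or $z_1(n)=z_2(n)=z_3(n)=1$;
\item $z(n)=0$ iff the machine halts at a step $t$ with $4t<n$;
\item $z_d(4t+1)=2^{-c}$ if the machine outputs $c$ at step $t$, and $z_d(n)=0$ for all other $n$.
\end{enumerate}
\end{lem}
\begin{proof}
The coordinates $z_1,z_2,z_3$ start at $1$ and copy one another cyclically. Constant terms below stand for multiples of $z_1$. The other coordinates form four layers. Layer $0$ consists of the indicators $\chi_\vartheta$ of the control states and the numbers $\xi_i=2^{-c_i}$. In $z(0)$ it encodes the initial configuration, and the other layers are zero. The coordinates are updated simultaneously, and each receives the positive part of the indicated expression:
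\begin{align*}
\text{layer 1:}\quad&\chi'_\vartheta\leftarrow\chi_\vartheta,\qquad \xi'_i\leftarrow\xi_i,\qquad \zeta_i\leftarrow2\xi_i-1,\qquad z_d\leftarrow\xi_l+\chi_{\rm out}-1;\\
\text{layer 2:}\quad&\xi''_i\leftarrow\xi'_i,\qquad \tau_{\vartheta,S}\leftarrow\chi'_\vartheta+\textstyle\sum_{i\in S}(\zeta_i-1)-\sum_{i\notin S}\zeta_i;\\
\text{layer 3:}\quad&\tau'_{\vartheta,S}\leftarrow\tau_{\vartheta,S},\qquad \omega_{\vartheta,S,i}\leftarrow2^{-\Delta_i(\vartheta,S)}\xi''_i+2\tau_{\vartheta,S}-2;\\
\text{layer 0:}\quad&\chi_{\vartheta'}\leftarrow\textstyle\sum_{(\vartheta,S)\text{ leading to }\vartheta'}\tau'_{\vartheta,S},\qquad \xi_i\leftarrow\sum_{(\vartheta,S)}\omega_{\vartheta,S,i}.
\end{align*}
Here $(\vartheta,S)$ ranges over the rules. In addition, $\chi_{\rm halt}$ is subtracted from the expression for every coordinate other than $\chi_{\rm halt}$, including $z_1,z_2,z_3$. No coordinate appears in its own expression.

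If a layer is zero, the next layer is zero after the update. Thus only the layer numbered $n$ modulo $4$ can be nonzero at time $n$. Suppose that at time $4t$ layer $0$ encodes the configuration at step $t$, and that this configuration is not halting. Then $\zeta_i$ becomes the indicator of $c_i=0$, and $z_d$ takes the value stated in (c). Next, $\tau_{\vartheta,S}$ becomes the indicator of the applicable rule. After that, $\omega_{\vartheta,S,i}$ becomes $2^{-c_i-\Delta_i(\vartheta,S)}$ for this rule and zero for the other rules. Hence at time $4t+4$ layer $0$ encodes the configuration at step $t+1$. All these values lie in $[0,1]$. If the configuration at step $t$ is halting, then $\chi_{\rm halt}=1$ and all expressions are nonpositive. Hence $z(n)=0$ for $n>4t$.
\end{proof}

An MDP with two decision rules performs only one nontrivial maximization per iteration. The next lemma therefore replaces the $d$ positive parts by a single one. The three constant coordinates are used to suppress the sequence at times that represent no coordinate.

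\begin{lem}\label{lemrec}
Let $W$ and $z(\cdot)$ be as in Lemma~\ref{lemnet}. Put $T=4^d$ and $\nu_i=4^i-4$ for $1\le i\le d$. Let $b_{\nu_i}=z_i(0)$, and let $b_n=0$ for all other $n$. There are rational numbers $h_1,\ldots,h_{8T}$, depending only on $W$, such that the sequence
\begin{equation}\label{eqy}
y_n=\Big(b_n+\sum_{k=1}^{8T}h_ky_{n-k}\Big)^+\quad(n\ge0),\qquad y_n=0\quad(n<0),
\end{equation}
satisfies $y_{6Tj+\nu_i}=z_i(j)$ for all $j\in\N$ and $1\le i\le d$, and $y_n=0$ for all other $n$.
\end{lem}
\begin{proof}
By the uniqueness of base-$4$ expansions, a sum of two, or of three, of the numbers $\nu_i$ determines the summands up to their order. Hence every nonzero element of $E=\{\nu_i-\nu_j:1\le i,j\le d\}\subset(-T,T)$ has a unique representation $\nu_i-\nu_j$. We claim that
\begin{equation}\label{eqsidon}
\text{if }\tau\notin\{\nu_1,\ldots,\nu_d\},\text{ then }\tau-\nu_\ell\notin E\text{ for some }\ell\in\{1,2,3\}.
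\end{equation}
Otherwise $\tau=\nu_\ell+\nu_{i_\ell}-\nu_{j_\ell}$ with $j_\ell\ne\ell$ for $\ell=1,2,3$. For $\ell=2,3$ this gives $\nu_1+\nu_{i_1}+\nu_{j_\ell}=\nu_\ell+\nu_{i_\ell}+\nu_{j_1}$. Thus $\ell\in\{1,i_1,j_\ell\}$, and so $\ell=i_1$. This cannot hold for both $\ell=2$ and $\ell=3$, which proves \eqref{eqsidon}.

Let $\Omega=\sum_{i,j}|w_{ij}|$, and define
\[
h_{6T+k}=\begin{cases}
w_{ij}&\text{if }k=\nu_i-\nu_j,\\
-\Omega&\text{if }|k|\le2T\text{ and }k\notin E,\\
0&\text{if }|k|>2T.
\end{cases}
\]
The value $h_{6T}=0$ is well defined because $W$ has zero diagonal.

We prove the lemma by induction on $n$. Since $h_k=0$ for $k<4T$, we have $y_n=b_n$ for $0\le n<4T$, as required. Each $n\ge4T$ can be written as $n=6T(j+1)+\tau$ with $j\in\N$ and $-2T\le\tau<4T$. If $h_k\ne0$, then $6Tj-4T\le n-k<6Tj+6T$. By the inductive assumption, $y_{n-k}$ can then be nonzero only if $n-k=6Tj+\nu_i$ for some $i$. Therefore,
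\[
y_n=\Big(\sum_{i=1}^dh_{6T+\tau-\nu_i}\,z_i(j)\Big)^+.
\]
If $\tau=\nu_{i'}$, this equals $z_{i'}(j+1)$.

Let $\tau\notin\{\nu_1,\ldots,\nu_d\}$. If no term of the sum is positive, then $y_n=0$. Suppose that some term is positive. Then $z(j)\ne0$, so $z_1(j)=z_2(j)=z_3(j)=1$. Also $\tau-\nu_i\in E$ for some $i$, so $-T<\tau<2T$, and $|\tau-\nu_\ell|\le2T$ for all $\ell$. By \eqref{eqsidon}, one of the first three terms equals $-\Omega$. The positive terms involve distinct entries of $W$, so their sum is at most $\Omega$. Hence $y_n=0$ in this case as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmund}]
Fix a counter machine that halts on an input $e$ iff the $e$-th Turing machine halts on the empty input. Apply Lemmas~\ref{lemnet} and~\ref{lemrec} to it.

\smallskip\noindent\textbf{Step 1: the MDP.} Fix a rational $\mu\in(0,1)$ such that the numbers $\lambda_k=h_k\mu^k$, $1\le k\le8T$, satisfy $\sum_k|\lambda_k|\le1/2$. Let $\pi=1-\sum_k|\lambda_k|$. Define $r_0,\ldots,r_T$ by
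\begin{equation}\label{eqF}
F(\beta)=\sum_{t=0}^Tr_t\beta^t=\Big(1-\frac\beta\alpha\Big)\sum_{t=0}^{T-1}b_t\mu^t\beta^t,
\end{equation}
and let $r_t=0$ for $t>T$. Since $b_0=1$ and $b_t\ge0$, the last sum is at least $1$ for $\beta\in[0,1]$.

The states are $x_k$ and $x'_k$ for $0\le k<8T$, and $o_1,\ldots,o_{T+1}$. For $k\ge1$, the process moves from $x_k$ to $x_{k-1}$ and from $x'_k$ to $x'_{k-1}$ with zero reward. For $t\le T$, it moves from $o_t$ to $o_{t+1}$ with the reward $r_t/\pi$. The state $o_{T+1}$ is absorbing with zero reward. Finally, $A(x_0)=\{a^1,a^2\}$ and $A(x'_0)=\{a^1\}$. These actions have the following rewards and transition probabilities, where $1\le k\le8T$:
\[
\begin{array}{c|c|cccc}
&\text{reward}&\text{to }x_{k-1}&\text{to }x'_{k-1}&\text{to }o_1&\text{to }o_{T+1}\\\hline
a^1&0&\lambda_k^-&\lambda_k^+&0&\pi\\
a^2&r_0&\lambda_k^+&\lambda_k^-&\pi&0
\end{array}
\]
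There are two decision rules, $\phi$ and $\psi$, with $\phi(x_0)=a^1$ and $\psi(x_0)=a^2$. Only the rewards depend on $e$ and $\alpha$.

Let $G_n(\beta)=Q_{n+1,\beta}(x_0,a^2)-Q_{n+1,\beta}(x_0,a^1)$ for $n\ge0$, and let $G_n=0$ for $n<0$. Then $V_{n+1,\beta}(x_0)-V_{n+1,\beta}(x'_0)=G_n(\beta)^+$. Since the terminal rewards are zero, $V_{n,\beta}(x_{k-1})-V_{n,\beta}(x'_{k-1})=\beta^{k-1}G_{n-k}(\beta)^+$ for all $n\ge0$. Hence
\begin{equation}\label{eqG}
G_n(\beta)=\sum_{t=0}^nr_t\beta^t+\sum_{k=1}^{8T}\lambda_k\beta^kG_{n-k}(\beta)^+,\qquad n\ge0.
\end{equation}

\smallskip\noindent\textbf{Step 2: discount factors different from $\alpha$.} The limit $G(\beta)=g_\beta(x_0,a^1)-g_\beta(x_0,a^2)$ of $G_n(\beta)$ satisfies
\[
G(\beta)=F(\beta)+G(\beta)^+\sum_k\lambda_k\beta^k.
\]
Therefore, $G$ has the sign of $F$, and $\frac23|F|\le|G|\le2|F|$. By \eqref{eqF}, $D(\beta)=\{\psi\}$ for $\beta<\alpha$ and $D(\beta)=\{\phi\}$ for $\beta>\alpha$. The gap of the nonoptimal action is $|G(\beta)|\ge\frac23|\beta-\alpha|$. This proves (a).

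For $n\ge T$, equation \eqref{eqG} gives
\[
|G_n(\beta)-G(\beta)|\le\frac12\max_{1\le k\le8T}|G_{n-k}(\beta)-G(\beta)|.
\]
The functions $G$ and $G_n$, $n<T$, are bounded on $[0,1)$, so $G_n\to G$ uniformly on $[0,1)$. Consequently, $N$ is bounded outside every neighborhood of $\alpha$.

\smallskip\noindent\textbf{Step 3: the discount factor $\alpha$.} By \eqref{eqF}, $r_t\alpha^t=b_t(\alpha\mu)^t-b_{t-1}(\alpha\mu)^{t-1}$. For $\beta=\alpha$, the first sum in \eqref{eqG} therefore equals $b_n(\alpha\mu)^n$. Comparing \eqref{eqG} with \eqref{eqy}, we obtain by induction
\[
G_n(\alpha)=(\alpha\mu)^n\Big(b_n+\sum_kh_ky_{n-k}\Big),\qquad G_n(\alpha)^+=(\alpha\mu)^ny_n.
\]

If the machine halts, then $y_n=b_n=0$ for all large $n$. Hence $G_n(\alpha)=0$ and $D_{n+1}(\alpha)=\{\phi,\psi\}$ for all large $n$. Conditions $\mathrm{A}_-$ and $\mathrm{A}_+$ hold, and Theorem~\ref{thmcrit} and Step 2 imply (b).

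If the counter machine has not halted before step $t$, then $y_{24Tt}=z_1(4t)=1$. Thus
\begin{equation}\label{eqrun}
D_{24Tt+1}(\alpha)=\{\psi\},\qquad\text{while}\qquad D(\alpha+)=\{\phi\}.
\end{equation}
If it never halts, Condition $\mathrm{A}_+$ fails, and Theorem~\ref{thmcrit} implies (c). Finally, \eqref{eqrun} and Proposition~\ref{proknown}(a) show that the horizon $24Tt+1$ is bad near $\alpha+$. Hence $\sup_\beta N(\beta)$ exceeds the running time of the counter machine whenever it halts. A computable bound on the finite suprema would therefore decide the halting problem.
\end{proof}

For Theorem~\ref{thmexp} we need a single machine whose outputs are prescribed fractions of its running time. Let $\varphi_0,\varphi_1,\ldots$ be a standard enumeration of the partial computable functions from the positive integers to $\mathbb{Q}\cap[0,1]$.

\begin{lem}\label{lemmach}
There is a counter machine that never halts and has the following properties for each input $e$. It produces a $j$-th output iff $\varphi_e(1),\ldots,\varphi_e(j)$ are defined. If $\varphi_e$ is total, and the $j$-th output $c^{(j)}$ is produced at step $t_j$, then $c^{(j)}/t_j-\varphi_e(j)\to0$.
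\end{lem}
\begin{proof}
The machine works in phases $j=1,2,\ldots$. In phase $j$ it first computes $\varphi_e(j)$, running forever if this value is undefined, and writes it as $u/v$ with integers $0\le u\le v$ and $v\ge j+1$. Let $\tau_j\ge1$ be the step at which this is completed, and let $\tau_0=0$. The machine then performs $\ell_j=\tau_j-\tau_{j-1}$ rounds. The numbers $\ell_j$ are provided by two additional counters used alternately: one is incremented at every step, while the other is decremented once per round.

In a round, the machine transfers the number $u$, one unit per step, from one counter to another, and it increments the output counter at each of these steps. It then transfers $v-u$ between two further counters without changing the output counter. The directions of the transfers alternate between rounds. A round takes between $v$ and $v+O(1)$ steps. After the last round, the machine outputs $c^{(j)}=u\ell_j$, clears the output counter, and starts the next phase.

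We have $\ell_{j+1}\ge v\ell_j\ge2\ell_j$, so $\tau_j\le2\ell_j$. Therefore $t_j=\ell_j(v+O(1))$, and $c^{(j)}/t_j=u/v+O(1/j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmexp}]
Apply Lemma~\ref{lemnet} to the machine from Lemma~\ref{lemmach}. Fix a rational $\mu_0\in(0,1)$ with $\mu_0\sum_{i,j}|w_{ij}|\le1$. The following MDP depends on the input $e$, a rational $\mu\in(0,\mu_0]$, and an odd integer $k\ge1$.

\smallskip\noindent\textbf{Step 1: the MDP.} Take states $x_i$ and $x'_i$ for $1\le i\le d$, and an absorbing state $o$. All one-step rewards at these states are zero. Let $A(x_i)=\{a^1,a^2\}$ and $A(x'_i)=\{a^1\}$. From $x_i$ and $x'_i$, the action $a^1$ leads to $x_j$ with probability $\mu w_{ij}^-$ and to $x'_j$ with probability $\mu w_{ij}^+$. For $a^2$, these two probabilities are interchanged. The remaining probability goes to $o$. Let $s(x_i)=z_i(0)$, and let all other terminal rewards, including those of the states added below, be zero. By induction,
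\[
V_{n,\beta}(x_i)-V_{n,\beta}(x'_i)=(\beta\mu)^nz_i(n).
\]
The function $V_\beta$ vanishes at these states, so all their actions are optimal for all $\beta$.

Write $(\alpha-\beta)^k=\sum_{t=0}^kr_t\beta^t$. Add a path $o_1\to\cdots\to o_k\to o$, with the reward $2r_t$ at $o_t$, and a state $x_*$ with two actions. At $x_*$, the action $a^1$ has zero reward and leads to $x'_d$ or $o$ with equal probabilities. The action $a^2$ has the reward $r_0$ and leads to $x_d$ or $o_1$ with equal probabilities. For $n\ge k$,
\[
Q_{n+1,\beta}(x_*,a^2)-Q_{n+1,\beta}(x_*,a^1)=(\alpha-\beta)^k+\frac\beta2(\beta\mu)^nz_d(n),
\]
and the corresponding infinite-horizon difference is $(\alpha-\beta)^k$. Hence, for $n\ge k$, the horizon $n+1$ is bad for $\beta$ iff
\begin{equation}\label{eqbad}
0<(\beta-\alpha)^k\le\frac\beta2(\beta\mu)^nz_d(n).
\end{equation}
By Lemma~\ref{lemnet}(c), $N$ is bounded on $[0,1)$ if there are finitely many outputs. Otherwise $N$ is unbounded near $\alpha+$.

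\smallskip\noindent\textbf{Step 2: proof of (b).} By Lemma~\ref{lemmach}, there are finitely many outputs iff $\varphi_e$ is not total. The set of such $e$ is $\Sigma^0_2$-complete~\cite[Chapter IV]{So}, so both problems are $\Sigma^0_2$-hard. Conversely, $N$ is bounded on an interval iff there is $K$ such that no $n\ge K$ is bad for any $\beta$ in that interval. For a given $n$ and an interval with rational endpoints, the latter property is decidable~\cite{Ta}. The choice of a rational neighborhood of $\alpha$ can be included in the existential quantifier. Thus both sets belong to $\Sigma^0_2$.

\smallskip\noindent\textbf{Step 3: proof of (a).} Necessity is Theorem~\ref{thmgap}(b), and the value $0$ occurs for an MDP with one decision rule. It remains to realize the positive values.

Suppose that $\varphi_e$ is total. For $n=4t_j+1$ and large $j$, condition \eqref{eqbad} implies
\[
\frac\alpha2(\alpha\mu)^n2^{-c^{(j)}}\le\epsilon_{n+1}^k\le\big((\alpha+\epsilon_{n+1})\mu\big)^n2^{-c^{(j)}}.
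\]
For all other $n\ge k$, we have $\epsilon_{n+1}=0$. Since $\epsilon_n\to0$, Lemmas~\ref{lemkappa} and~\ref{lemmach} give
\begin{equation}\label{eqkap}
\kappa(\alpha+)=\frac{k\ln(1/\alpha)}{\ln(1/(\alpha\mu))+\frac{\ln2}{4}\liminf_{j\to\infty}\varphi_e(j)}.
\end{equation}

Now let $\kappa=\limsup_j\kappa_j>0$ be a real number, where $\{\kappa_j\}$ is a computable sequence of rationals. Consider the decreasing function
\[
f(t)=\frac4{\ln2}\Big(\frac kt\ln\frac1\alpha-\ln\frac1{\alpha\mu}\Big),\qquad t>0.
\]
Choose an odd $k$ so large that $f(\kappa)>1$ when $\mu=\mu_0$. As $\mu\downarrow0$, the value $f(\kappa)$ decreases continuously to $-\infty$. Hence $0<f(\kappa)<1$ for some rational $\mu\in(0,\mu_0]$. Choose rational numbers $0<\kappa'<\kappa<\kappa''$ such that $f$ maps $[\kappa',\kappa'']$ into $(0,1)$. Replace each $\kappa_j$ by the nearest point of $[\kappa',\kappa'']$, which does not change the upper limit. Finally, choose $e$ such that $\varphi_e$ is total and $|\varphi_e(j)-f(\kappa_j)|\le1/j$. The matrix $W$, and hence $\mu_0$, does not depend on $e$, so these choices are not circular. Then $\liminf_j\varphi_e(j)=f(\kappa)$, and \eqref{eqkap} gives $\kappa(\alpha+)=\kappa$.
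\end{proof}

\section{Turnpike Functions of Deterministic MDPs}\label{secdet}
This section describes $N$ for deterministic MDPs without any transversality assumption. The rewards are arbitrary real numbers, except in Theorem~\ref{thmconp}. A function on $(0,1)$ is called \textbf{piecewise rational} if it coincides with a rational function on each of the intervals between finitely many points. Let $\Lambda$ be the least common multiple of $1,\ldots,m$.

\begin{thm}\label{thmdet}
For a deterministic MDP with $m$ states, there is a piecewise rational function $\theta:(0,1)\to(0,1]$ such that
\[
\Big|N(\beta)-\frac{\ln\theta(\beta)}{\ln\beta}\Big|\le\Lambda+9m^3\qquad\text{for all }\beta\in(0,1).
\]
\end{thm}

The function $\theta$ is given by \eqref{eqtheta} below. We view the state-action pairs as the edges of a directed graph. For a path $w=e_0\cdots e_{k-1}$, let $|w|=k$ and $R(w)=\sum_t\beta^tr(e_t)$, and let $s(w)$ be the terminal reward at its last state. The value of $w$ is $R(w)+\beta^{|w|}s(w)$. A \textbf{cycle} is a nonempty closed path, not necessarily simple.

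The structure of long optimal paths was studied by Matveenko~\cite{Ma} for discounted rewards, and by Hartmann and Arguelles~\cite{HA} for undiscounted rewards. We need a statement of this type with bounds independent of $\beta$, and we include a proof. Let $B=m^3+m^2+m$.

\begin{lem}\label{lempath}
Let $\beta\in(0,1)$, $n\ge2B$, and $x\in\X$. Among the paths of length $n$ from $x$, the maximal value is attained by a path $uc^jw$, where $|u|=B$, $c$ is a cycle with $|c|\le m$, $j\in\N$, and $B\le|w|<B+|c|$.
\end{lem}
\begin{proof}
Order the edges, and let $\omega$ be the lexicographically first path of maximal value. Suppose that $\omega=ucvc'w$, where $c$ and $c'$ are cycles of equal length. Put $X=cv$ and $Y=vc'$, so that $\omega=uXc'w=ucYw$. Both $uYc'w$ and $ucXw$ are paths of length $n$ with the same endpoints as $\omega$. Their values minus the value of $\omega$ are
\[
\beta^{|u|}(R(Y)-R(X))\qquad\text{and}\qquad\beta^{|u|+|c|}(R(X)-R(Y)).
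\]
Hence $R(X)=R(Y)$, and both paths have the maximal value. If $X\ne Y$, one of them precedes $\omega$. Thus $cv=vc'$, and so $c^iv=v(c')^i$ for all $i$. It follows that $cvc'$ is an initial segment of $c^\infty=ccc\cdots$.

The first $B$ edges of $\omega$ consist of $m+1$ blocks of $m$ edges, separated by segments of $m^2$ edges. Each block contains a cycle, and two of these cycles have the same length $\ell\le m$. Let $c_1$ be the earlier of the two. By the previous paragraph, the first $B$ edges contain an initial segment of $c_1^\infty$ of length greater than $m^2$. Similarly, the last $B$ edges contain such a segment of $c_2^\infty$ for a cycle $c_2$ of length $\ell'\le m$.

Now apply the first paragraph to the cycles $c_1^{\ell'}$ and $c_2^{\ell}$, which have the same length. The part of $\omega$ from the first of them through the second is an initial segment of $c_1^\infty$. It contains all edges other than the first $B$ and the last $B$. The lemma follows, with $c$ a cyclic shift of $c_1$.
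\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmdet}]
Let $n_0=2B+m+1$, and fix a residue $\rho$ modulo $\Lambda$. Let $\mathcal{T}_\rho(x)$ be the finite set of triples $(u,c,w)$ such that $ucw$ is a path from $x$, $c$ is a cycle, and
\[
|u|=B+1,\qquad|c|\le m,\qquad B\le|w|<B+|c|,\qquad|u|+|w|\equiv\rho\pmod{|c|}.
\]
Let $n\ge n_0$ and $n\equiv\rho\pmod\Lambda$. Each triple defines a path $uc^jw$ of length $n$ with $j\ge1$. Its value is $f(\beta)+\beta^nh(\beta)$, where
\[
f(\beta)=R(u)+\frac{\beta^{|u|}R(c)}{1-\beta^{|c|}},\qquad h(\beta)=s(w)+\beta^{-|w|}\Big(R(w)-\frac{R(c)}{1-\beta^{|c|}}\Big).
\]
These rational functions do not depend on $n$. Lemma~\ref{lempath}, applied to the last $n-1$ edges, gives
\begin{equation}\label{eqlines}
Q_{n,\beta}(x,a)=\max\{f(\beta)+\beta^nh(\beta):\ (u,c,w)\in\mathcal{T}_\rho(x),\ u\text{ begins with }(x,a)\}.
\end{equation}
Letting $n\to\infty$, we see that $V_\beta(x)$ is the maximum of $f(\beta)$ over $\mathcal{T}_\rho(x)$. Call a triple \emph{good} for $\beta$ if $f(\beta)=V_\beta(x)$. Since $V_\beta(x)-f(\beta)$ is the discounted sum of the gaps along $uc^\infty$, a triple is good iff all edges of $uc$ are optimal. Let $h_x^*(\beta)$ be the maximum of $h(\beta)$ over the good triples in $\mathcal{T}_\rho(x)$. Define
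\begin{equation}\label{eqtheta}
\theta_\rho(\beta)=\min\Big\{1,\ \min\frac{V_\beta(x)-f(\beta)}{h(\beta)-h_x^*(\beta)}\Big\},\qquad\theta(\beta)=\min_\rho\theta_\rho(\beta),
\end{equation}
where the inner minimum is over all $x$ and all triples in $\mathcal{T}_\rho(x)$ with $h(\beta)>h^*_x(\beta)$, and $\min\emptyset=\infty$. Such triples are not good, so $\theta_\rho>0$. These functions are obtained from finitely many rational functions by finitely many comparisons and arithmetic operations. Hence they are piecewise rational.

For $n\ge n_0$ with $n\equiv\rho\pmod\Lambda$, we claim:
\begin{enumerate}[(i)]
\item if $\beta^n<\theta_\rho(\beta)$, then $n$ is not bad for $\beta$;
\item if $\beta^n\ge\theta_\rho(\beta)$, then some horizon in $[n-B-m,n]$ is bad for $\beta$.
\end{enumerate}
In case (i), every triple that is not good satisfies $f+\beta^nh<V_\beta(x)+\beta^nh^*_x$. By \eqref{eqlines}, every $n$-optimal action is then the first edge of a good triple, so it is optimal.

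In case (ii), $\theta_\rho(\beta)<1$. Hence, for some $x$, a triple that is not good is at least as valuable as all good triples. Thus the value $V_{n,\beta}(x)$ is attained by a triple that is not good. Its path has a nonoptimal edge $e_t$ with $0\le t\le B+m$. Every final segment of a path of maximal value has maximal value, so $e_t$ is $(n-t)$-optimal. This proves (ii).

Let $\lambda=\ln\theta(\beta)/\ln\beta\ge0$. By (i), $N(\beta)\le1+\max\{n_0,\lambda\}$. If $\lambda\ge n_0+\Lambda$, choose $\rho$ with $\theta_\rho(\beta)=\theta(\beta)$ and $n\equiv\rho\pmod\Lambda$ with $\lambda-\Lambda<n\le\lambda$. Then (ii) gives $N(\beta)>\lambda-\Lambda-n_0$. The same inequality is trivial if $\lambda<n_0+\Lambda$. It remains to note that $n_0+1\le9m^3$.
\end{proof}

The following corollary lists the possible types of growth and gives a criterion for boundedness.

\begin{cor}\label{cordet}
Consider a deterministic MDP, $\alpha\in(0,1)$, and a side $\sigma$.
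\begin{enumerate}[(a)]
\item The exponent $\kappa(\alpha\sigma)$ is an integer, and $N(\beta)=\kappa(\alpha\sigma)\ln|\beta-\alpha|/\ln\alpha+O(1)$ as $\beta\to\alpha\sigma$.
\item $N$ is bounded near $\alpha\sigma$ iff $D_n(\alpha\sigma)\subset D(\alpha\sigma)$ for all sufficiently large $n$.
\item As $\beta\uparrow1$, either $N$ is bounded, or $N(\beta)\sim c/(1-\beta)$ for some $c>0$, or $N(\beta)\sim\frac{k}{1-\beta}\ln\frac1{1-\beta}$ for a positive integer $k$.
\end{enumerate}
\end{cor}
\begin{proof}
(a). Near $\alpha\sigma$, the function $\theta$ is rational with values in $(0,1]$. Thus $\ln\theta(\beta)=k\ln|\beta-\alpha|+O(1)$ for some $k\in\N$. Since $1/\ln\beta=1/\ln\alpha+O(|\beta-\alpha|)$, the statement follows from Theorem~\ref{thmdet}.

(b). Necessity follows from the definitions. Suppose that $N$ is unbounded near $\alpha\sigma$. Each $\theta_\rho$ has a limit as $\beta\to\alpha\sigma$, and by Theorem~\ref{thmdet} this limit is zero for some $\rho$. For each $n\ge n_0$ with $n\equiv\rho\pmod\Lambda$, claim (ii) then applies near $\alpha\sigma$. By Proposition~\ref{proknown}(a), $D_j(\alpha\sigma)\not\subset D(\alpha\sigma)$ for some $j\in[n-B-m,n]$. Thus the inclusion fails for infinitely many $j$.

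(c). Near $1$ we have $-\ln\theta(\beta)=k\ln\frac1{1-\beta}+c+O(1-\beta)$, where $k\in\N$, and $c\ge0$ if $k=0$. Divide by $-\ln\beta\sim1-\beta$ and apply Theorem~\ref{thmdet}.
\end{proof}

The next theorem contrasts with Theorem~\ref{thmund}. Its lower bound uses the encoding by prime periods due to Stockmeyer and Meyer~\cite{SM}.

\begin{thm}\label{thmconp}
Given a deterministic MDP with rational data and a rational $\alpha\in(0,1)$, deciding whether $N$ is bounded in a neighborhood of $\alpha$ is coNP-complete.
\end{thm}
\begin{proof}
Let us show that unboundedness is in NP. Fix $\sigma$ and $\rho$. Group the triples $(u,c,w)$ by the first edge of $u$, the last state of $u$, and the length of $c$, which determines $|w|$. There are polynomially many groups. In each nonempty group, keep one triple for which the three polynomials $R(u)$, $R(c)$, and $R(w)+\beta^{|w|}s(w)$ are maximal near $\alpha\sigma$. The three paths can be chosen independently, and they have length $O(m^3)$. They are found in polynomial time by dynamic programming, since the sign of a polynomial near $\alpha\sigma$ is determined by its first nonzero Taylor coefficient at $\alpha$.

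The value of $uc^jw$ is a combination of these three polynomials with positive coefficients. Hence \eqref{eqlines} holds for the reduced family on a one-sided neighborhood of $\alpha$ that does not depend on $n$. On this neighborhood, the proofs of (i) and (ii) apply to the function $\tilde\theta_\rho$ defined by \eqref{eqtheta} for the reduced family. Thus $N$ is unbounded near $\alpha\sigma$ iff $\tilde\theta_\rho(\beta)\to0$ as $\beta\to\alpha\sigma$ for some $\rho$. Given $\sigma$ and $\rho$, the rational function that equals $\tilde\theta_\rho$ near $\alpha\sigma$, and its limit, are computed by polynomially many comparisons of rational functions of polynomial size. Since $\Lambda\le m!$, the pair $(\sigma,\rho)$ is a certificate of polynomial length.

Let us prove hardness. Consider a 3-CNF formula, and assign the $i$-th prime to its $i$-th variable. An integer $n\in\N$ defines the assignment in which a variable is true iff its prime divides $n$. Every assignment is defined by infinitely many $n$. For each clause, take a cycle with zero one-step rewards whose length is the product of the primes of its variables. The position $n$ of this cycle, counted modulo its length, has terminal reward $1$ if $n$ falsifies the clause, and $0$ otherwise. A state $y$ has zero-reward edges to the positions $0$ of all these cycles.

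Add a state $x$ with an edge $a^1$ to $y$ with zero reward, and an edge $a^2$ to a state $o_1$ with the reward $\alpha$. The state $o_1$ leads with the reward $-1$ to an absorbing state $o$ with zero one-step reward. Let $s(o)=1$ and $s(x)=s(y)=s(o_1)=0$. All actions at $y$ are always optimal, and
\[
Q_{n+2,\beta}(x,a^2)-Q_{n+2,\beta}(x,a^1)=\begin{cases}\alpha-\beta+\beta^{n+2}&\text{if $n$ satisfies the formula},\\ \alpha-\beta&\text{otherwise}.\end{cases}
\]
The corresponding infinite-horizon difference is $\alpha-\beta$. If the formula is unsatisfiable, then $N\le2$. If it is satisfiable, then $N$ is unbounded near $\alpha+$.
\end{proof}

\section{Examples}\label{secex}
The first example illustrates Theorems~\ref{thmcrit} and~\ref{thmdet}. The second shows that the criteria in Theorem~\ref{thmcrit} and Corollary~\ref{cordet}(b) have no common extension of the same form to all MDPs.

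\begin{exa}
\textbf{\boldmath Theorem~\ref{thmcrit} can establish boundedness when Condition $\mathrm{A}$ fails.} We use the MDP from the last example in~\cite{FH}. Its terminal rewards are zero. From the only state with a choice, the rule $\phi$ yields the rewards $-1,1,1,\ldots$, and the rule $\psi$ yields $1,-1,-1,\ldots$. The $n$-horizon advantage of $\phi$ is $2(2\beta-1-\beta^n)/(1-\beta)$. The point $\alpha=1/2$ is transversal, and $D_n(\alpha)=\{\psi\}=D(\alpha-)$ for all $n$, while $D(\alpha)=\{\phi,\psi\}$. Thus Condition $\mathrm{A}$ fails, Condition $\mathrm{A}_-$ holds, and $N$ is bounded near $\alpha-$. On the right side, $d_n=2^{2-n}$, so \eqref{eqsand} gives $N(\alpha+\epsilon)=\log_2(1/\epsilon)+O(1)$. Directly, $N(\beta)=1+\lfloor\ln(2\beta-1)/\ln\beta\rfloor$ for $\beta>1/2$, which has the form stated in Theorem~\ref{thmdet}.
\end{exa}

\begin{exa}
\textbf{\boldmath The sets $D(\alpha)$, $D(\alpha\pm)$, $D_n(\alpha)$, and $D_n(\alpha\pm)$, $n\ge1$, do not determine whether $N$ is bounded near $\alpha$.} Let $\lambda\in\{1/4,3/4\}$, and consider five states $x,y,y',z,o$. The states $o$ and $y'$ are absorbing, with the one-step rewards $0$ and $-1$, respectively. The state $y$ leads to $y'$ with the reward $3$. At $z$ the reward is zero, and the process stays at $z$ with probability $\lambda$ and moves to $o$ otherwise. At $x$, the rule $\phi$ moves to $o$ with zero reward. The rule $\psi$ earns $-1/2$ and moves to $y$ or $z$ with equal probabilities. The only nonzero terminal rewards are $s(y')=-2$ and $s(z)=-1$.

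We have $Q_{n,\beta}(x,\phi(x))=0$ and $Q_{1,\beta}(x,\psi(x))<0$. With $t=2\beta-1$,
\begin{equation}\label{eqex}
2(1-\beta)Q_{n,\beta}(x,\psi(x))=-t^2+\beta^nt-(1-\beta)\beta^n\lambda^{n-1},\qquad n\ge2.
\end{equation}
Let $\alpha=1/2$. For both values of $\lambda$, we obtain $D(\alpha)=\{\phi,\psi\}$ and $D(\alpha\pm)=D_n(\alpha)=D_n(\alpha\pm)=\{\phi\}$ for all $n$.

Let $\lambda=3/4$ and $0<\beta\le3/4$. Then $-t^2+\beta^nt\le\beta^{2n}/4<(1-\beta)\beta^n\lambda^{n-1}$, so $N(\beta)=1$.

Let $\lambda=1/4$, $n\ge4$, and $t=2^{-n-1}$. Then $\beta^n\ge2t$, and the right-hand side of \eqref{eqex} is at least $\frac12\beta^n(2^{-n-1}-4^{1-n})>0$. Hence $n$ is bad for this $\beta$, and $N$ is unbounded near $\alpha+$.
\end{exa}

\section{Conclusion}\label{seccon}
For almost all rewards, the necessary conditions of~\cite{LP,FH} characterize boundedness of the turnpike function near an irregular point. No algorithm can check them, even for MDPs with two decision rules. For rational data, every nonnegative limsup-computable number is a turnpike exponent, and there are no others. For deterministic MDPs the exponents are integers, the turnpike function has an explicit form up to a bounded error, and boundedness near a given point is coNP-complete.

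The MDP in Theorem~\ref{thmund} is very large, and we have not tried to reduce it. It would be interesting to find the smallest number of states for which boundedness is undecidable. We also leave open the description of all growth rates of $N(\beta)$ as $\beta\uparrow1$ for MDPs with random transitions.

\section*{Nomenclature}
\noindent\begin{tabular}{ll}
$A^*(x)$, $A^\sigma(x)$ & actions optimal at $\alpha$ and near $\alpha\sigma$\\
$D(\beta)$, $D_n(\beta)$ & decision rules using optimal and $n$-optimal actions\\
$d_n$, $H(t)$ & measures of the failure of Condition $\mathrm{A}_\sigma$; Section~\ref{seccrit}\\
$g_\beta(x,a)$ & infinite-horizon gap of an action\\
$N(\beta)$ & turnpike integer\\
$Q_{n,\beta}(x,a)$ & best $n$-horizon reward from $x$ with the first action $a$\\
$u_{n,\beta}$ & error $V_{n,\beta}-V_\beta$ of VIA\\
$\epsilon_n$ & supremum of the distances from $\alpha$, below $\delta$, at which $n$ is bad\\
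$\theta(\beta)$ & threshold function \eqref{eqtheta}\\
$\kappa(\alpha\sigma)$ & turnpike exponent at $\alpha$ on the side $\sigma$
\end{tabular}

\begin{thebibliography}{99}
\bibitem{AAOW} S. Akshay, T. Antonopoulos, J. Ouaknine, and J. Worrell. Reachability problems for Markov chains. \emph{Inform. Process. Lett.} 115 (2015), 155--158.
\bibitem{Ba} N. Balaji, S. Kiefer, P. Novotn\'y, G. A. P\'erez, and M. Shirmohammadi. On the complexity of value iteration. \emph{Proc. ICALP} (2019); arXiv:1807.04920.
\bibitem{FH} E. A. Feinberg and G. He. Properties of turnpike functions for discounted finite Markov decision processes. arXiv:2502.05375.
\bibitem{FHu} E. A. Feinberg and J. Huang. The value iteration algorithm is not strongly polynomial for discounted dynamic programming. \emph{Oper. Res. Lett.} 42 (2014), 130--131.
\bibitem{HA} M. Hartmann and C. Arguelles. Transience bounds for long walks. \emph{Math. Oper. Res.} 24 (1999), 414--439.
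\bibitem{KCG} P. Koiran, M. Cosnard, and M. Garzon. Computability with low-dimensional dynamical systems. \emph{Theoret. Comput. Sci.} 132 (1994), 113--128.
\bibitem{LP} M. E. Lewis and A. Paul. Uniform turnpike theorems for finite Markov decision processes. \emph{Math. Oper. Res.} 44 (2019), 1145--1160.
\bibitem{Ma} V. D. Matveenko. The structure of optimal trajectories of a discrete deterministic scheme with discounting. \emph{Discrete Math. Appl.} 8 (1998), 637--651.
\bibitem{Mi} M. L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{Sh} J. F. Shapiro. Turnpike planning horizons for a Markovian decision model. \emph{Management Sci.} 14 (1968), 292--300.
\bibitem{SS} H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. \emph{J. Comput. System Sci.} 50 (1995), 132--150.
\bibitem{So} R. I. Soare. \emph{Recursively Enumerable Sets and Degrees}. Springer, 1987.
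\bibitem{SM} L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. \emph{Proc. STOC} (1973), 1--9.
\bibitem{Ta} A. Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
\bibitem{Ts} P. Tseng. Solving $H$-horizon, stationary Markov decision problems in time proportional to $\log(H)$. \emph{Oper. Res. Lett.} 9 (1990), 287--297.
\bibitem{VW} A. Varonka and K. Watanabe. On piecewise affine reachability with Bellman operators. arXiv:2502.19923.
\bibitem{Ye} Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. \emph{Math. Oper. Res.} 36 (2011), 593--603.
\bibitem{ZW} X. Zheng and K. Weihrauch. The arithmetical hierarchy of real numbers. \emph{Math. Log. Quart.} 47 (2001), 51--65.
\end{thebibliography}
\end{document}
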